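# Simplicity Bias Can Be Permanent: A Sharp Threshold for Spurious Correlations and a Provable Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained by SGD pick up simple spurious features early. We ask whether they later learn the harder core feature, and whether early group inference provably helps. We study bias-free two-layer ReLU networks with small initialization, training both layers on the logistic loss. For *every* core feature with no linear component and *every* constant spurious correlation, the network settles on the spurious predictor and its worst-group error tends to 1. Under square-summable gradient noise, this lasts for a number of samples exponential in the inverse squared initialization scale. On Boolean data with small enough initialization, it lasts *forever*. Retraining the last layer cannot repair the model. For XOR with Gaussian noise in dimension $d$, the critical correlation is exactly $(2+o(1))/\ln d$. Finally, we prove that SPARE removes the correlation without group labels. On Boolean XOR it reaches vanishing worst-group error from $\tilde O(d)$ samples, while standard training still fails after superpolynomially many.

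## 1 INTRODUCTION

A *spurious feature* agrees with the label on most training examples without determining it. If it is simpler than the *core feature*, gradient methods tend to prefer it, and the model fails on the minority groups where the two disagree. The experiments of Shah et al. (2020) suggest an extreme form of this *simplicity bias*: a network may ignore a perfect complex feature in favor of an imperfect simple one.

Yang et al. (2024) analyzed the start of this process. While a two-layer network is close to a linear model, its output separates majority from minority examples. Their method, SPARE, clusters the early outputs and resamples the clusters evenly. A linear approximation, however, cannot tell whether a *nonlinear* core feature is learned later. If it is, simplicity bias is only a delay. If it is not, one would like a proof that resampling restores it. LaBonte and Muthukumar (2026) proved that a spurious feature suppresses XOR for a logarithmic time when the minority fraction vanishes. For constant correlation, they reported preliminary evidence that XOR is eventually learned.

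First, we prove that the bias can be permanent. Any constant correlation, even a feature that is right only 51% of the time, aligns every neuron with the spurious feature. Each neuron then acts linearly on each group, so the gradient carries no signal about a nonlinear core feature. The result holds for every such core feature and every growing polynomial width (Theorem 4.1).

Next, we determine how much correlation is needed. For XOR with Gaussian noise, SGD learns the core feature below $2/\ln d$ and is trapped above it. For core features of higher degree, a polynomially small correlation suffices to trap it (Theorem 4.3).

Finally, we show that this collapse makes group inference essentially exact. The second stage of SPARE then trains as if there were no spurious correlation, which separates it superpolynomially from standard training (Theorem 5.1 and Corollary 5.2). To our knowledge, this is the first end-to-end worst-group guarantee for group inference in which the network learns a nonlinear feature.

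## 2 RELATED WORK

**Group Inference and Retraining.** GEORGE (Sohoni et al., 2020), JTT (Liu et al., 2021) and SPARE (Yang et al., 2024) infer groups from a first model and rebalance them. DFR (Kirichenko et al., 2023) retrains only the last layer, which presumes that the hidden layer contains the core feature. In our setting the first approach succeeds and the second fails.

**Nonlinear Core Features.** Glasgow (2024) proved that SGD learns Boolean XOR from $\tilde O(d)$ samples when there is no spurious feature. We use her theorem, her small-output approximation, and her split of a neuron into signal and opposing parts. Qiu et al. (2024) studied Boolean core and spurious features without an end-to-end analysis.

The closest result is that of LaBonte and Muthukumar (2026), whose network and initialization we adopt. For XOR, they show that the spurious weights grow exponentially and then exponentially suppress the core gradient. Their first phase allows constant correlation. Their main theorem needs a minority fraction $o(1/\log d)$ and covers $O(\eta^{-1}\log d)$ steps of size $\eta$. We treat general core features, constant and vanishing correlations, and the whole period after the spurious weights stop growing.

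**Simplicity Bias.** Morwani et al. (2023) obtain simplicity bias from margin maximization when the simple feature separates the data. Small initialization is known to align neurons (Maennel et al., 2018; Lyu et al., 2021). Boursier and Flammarion (2024) showed that this alignment can end at a suboptimal stationary point. For a noisy linear teacher with a margin, they also proved that gradient flow converges to least squares on each of two half-spaces (Boursier and Flammarion, 2025). Our trap has the same geometry, and we follow their outline of alignment, growth and local convergence. Here a perfect nonlinear predictor competes for the neurons, and we determine which feature wins.

## 3 PROBLEM FORMULATION

Limits are taken as $d\to\infty$, and $L=\ln d$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Features & Groups.** Let $z\in\mathbb R^d$ have independent coordinates, each uniform on $\{\pm1\}$ or standard Gaussian. The label is $y=\chi(z)\in\{\pm1\}$, where the core feature $\chi$ is any function with
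$$\mathbb E[\chi(z)]=0,\qquad \mathbb E[\chi(z)z]=0 .$$
Examples include all parities of degree at least two and all balanced even functions. The spurious feature $s$ equals $y$ with probability $(1+\gamma)/2$ and $-y$ otherwise, with the flip independent of $z$. The input is $x=(s,z)$, and $\mathcal D_\gamma$ is the law of $(x,y)$.

The four values of $(y,s)$ define the groups. Those with $s\ne y$ are the minorities. We assume that $\gamma$ is bounded away from 1, and write
$$\Lambda=\ln\frac{1+\gamma}{1-\gamma}.$$
The best logit that uses only the spurious feature is $\Lambda s$.

**Neural Network & Training.** The network is
$$f(x)=\frac1m\sum_{j=1}^m a_j(w_j\cdot x)_+,\qquad w_j=(p_j,v_j)\in\mathbb R\times\mathbb R^d .$$
At initialization, $w_j$ is uniform on the sphere of radius $\theta$, and $a_j=\epsilon_j\theta$ for a uniform sign $\epsilon_j$, all independently. Step $t$ draws $n_t$ fresh examples and updates both layers on the logistic loss:
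$$a_j\leftarrow a_j+\eta_t\,w_j\cdot\hat G_j,\qquad w_j\leftarrow w_j+\eta_t\,a_j\hat G_j .$$
Here $\hat G_j$ is the batch mean of $\tfrac12\big(y-\tanh\tfrac{f(x)}2\big)\mathbf 1(w_j\cdot x>0)\,x$. We call this procedure ERM. It runs for $T\le\infty$ steps, and $\tau_t=\sum_{i<t}\eta_i$ is the elapsed time.

**Assumption 3.1.** The quantities $m$ and $1/\theta$ tend to infinity and are at most polynomial in $d$. The steps satisfy $d^{-O(1)}(t+1)^{-3/4}\le\eta_t\le\eta=o(1)$. Moreover,
$$\sup_t \frac d{n_t}=o(\theta^2),\qquad \mathcal N:=\sum_{t<T}\frac{\eta_t^2\,d}{n_t}=o(\theta^2).$$

This allows $T=\infty$ with $\eta_t=\eta(t+1)^{-2/3}$ and any constant batch size $\gg d/\theta^2$. It also allows a constant step over any polynomial horizon, given a large enough polynomial batch size.

**Worst-group Error.** We measure $\mathrm{Err}_{wg}(f)=\max_{(y,s)}\mathbb P\big(yf(x)\le0\mid y,s\big)$.

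## 4 INVESTIGATING SPURIOUS FEATURE LEARNING BEYOND EARLY TRAINING

We call training **trapped** if, w.h.p. and uniformly over the whole run, the following hold.

1. The weights on $z$ barely move: $\max_j\|v_j(t)-v_j(0)\|=o(\theta)$.
2. For each fixed $\delta>0$, whenever $\gamma\tau_t\ge\delta$ we have $\mathbb P_x(\operatorname{sign}f_t(x)\ne s)=o(1)$. In particular, $\mathrm{Err}_{wg}(f_t)=1-o(1)$.
3. For some constant $C$, whenever $\gamma\tau_t\ge C\ln(1/\theta)$, all $\epsilon_ja_j$ and $\epsilon_jp_j$ equal $(1+o(1))\sqrt{2\Lambda}$, and $\|f_t-\Lambda s\|_{L^2}=o(\Lambda)$.

A run is **within budget** if either of the following holds.

- **(B1)** The total sample size $N=\sum_{t<T}n_t$ satisfies $mN\le\exp\big((1-\varepsilon)\Lambda/\theta^2\big)$ for a fixed $\varepsilon>0$.
- **(B2)** All coordinates of $z$ are Boolean and $\theta^2d\le\Lambda$. There is then no limit on $N$ or $T$.

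### 4.1 Any Constant Correlation Blocks Every Nonlinear Core Feature

**Theorem 4.1.** *Fix $\gamma\in(0,1)$ and let $\chi$ be any core feature. Under Assumption 3.1, every ERM run within budget is trapped.*

*Under (B2), the same holds forever for full-batch gradient descent with constant step $\eta$ on a fixed sample of size $n\ge d^2\theta^{-6}$, with $m,\theta,\eta$ as in Assumption 3.1.*

The proof is in Secs. B.1–B.3. Already at $\theta=1/\ln d$, the theorem excludes learning from polynomially many samples. Under (B2), no amount of data or training time helps.

The spurious feature moves every neuron from the first step, whereas a random neuron is almost uncorrelated with the core feature. Once $|p_j|\gg\|v_j\|$, the value of $s$ alone decides whether neuron $j$ is active. The hidden layer then lacks the core feature too.

**Corollary 4.2 (Last-layer retraining fails).** *In Theorem 4.1, w.h.p., at every time with $\gamma\tau_t\ge C\ln(1/\theta)$, every choice of new output weights has worst-group error at least $1/7$.*

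### 4.2 The Critical Correlation Vanishes with the Dimension

Now let $z=(\bar z,\xi)$, where $\bar z\in\{\pm1\}^k$ for a fixed $k$ and $\xi$ is Gaussian noise. Let $\chi$ be a fixed function of $\bar z$. Write $q\ge2$ for the lowest degree in its Fourier expansion, and let $H=\mathbb E[\chi\,\bar z\bar z^\top]$.

**Theorem 4.3.** *Suppose that Assumption 3.1 holds with $\theta\le d^{-q}$, $\eta\le1/L$ and $n_t\ge d/\theta^3$. Fix $\varepsilon>0$.*

*(a) Every ERM run within budget is trapped if*
$$\gamma\ge\frac{2\|H\|+\varepsilon}{\ln d}\quad(q=2),\qquad\text{or}\qquad\gamma\ge\frac{(\ln d)^q}{d^{(q-2)/2}}\quad(q\ge3).$$

*(b) Let $\chi=z_1z_2$, so that $\|H\|=1$. If $0\le\gamma\le(2-\varepsilon)/\ln d$, there is a deterministic step $t$ with $\tau_t=O(\ln d)$ such that training for $t$ steps gives $\mathrm{Err}_{wg}(f_t)=o(1)$ w.h.p.*

The proof is in Sec. B.4. For XOR, the two parts give a sharp threshold at $2/\ln d$. The constant comes from a race. While a neuron turns toward the spurious feature, its core component is amplified by a total factor of about $e^{1/\gamma}$. That component starts at relative size $d^{-1/2}$, so the outcome changes when $e^{1/\gamma}\approx\sqrt d$.

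## 5 SPARE PROVABLY AVOIDS THE TRAP

We analyze a streaming form of the algorithm of Yang et al. (2024), with two clusters per class and sampling power one.

> **Stage 1: Identify the groups.** Run ERM for $T_{init}$ steps. Draw $\lceil L^2\rceil$ fresh examples and compute an optimal 2-means clustering of the outputs $f(x)$ in each class. Assign later examples to the nearest center of their class.
>
> **Stage 2: Train on balanced clusters.** Reinitialize and run SGD. To obtain an example, pick one of the four clusters uniformly and draw from $\mathcal D_\gamma$ until an example falls in it.

**Theorem 5.1.** *Fix $\gamma\in(0,1)$ and any core feature. Suppose that Stage 1 satisfies Assumption 3.1 with $\theta\le L^{-2}$, uses polynomially many samples, and has $\gamma\tau_{T_{init}}\ge C\ln L$ for a large constant $C$. Then, w.h.p., each Stage 2 example costs $O(1)$ draws in expectation, and its law is within total variation $d^{-\omega(1)}$ of $\mathcal D_0$.*

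Thus every polynomial-sample guarantee for the problem without spurious correlation transfers to SPARE. No group labels are used, and any sufficiently late $T_{init}$ in the polynomial range works.

**Corollary 5.2 (Separation).** *Fix $\gamma\in(0,1)$ and let $\chi=z_1z_2$. In each case below, there is one choice of width, initialization scale, batch size and step schedule with two properties. SPARE w.h.p. reaches an iterate with $\mathrm{Err}_{wg}=o(1)$. ERM w.h.p. has $\mathrm{Err}_{wg}=1-o(1)$ at every step with $\tau_t\ge1$, up to the stated sample size.*

| Other coordinates of $z$ | SPARE succeeds with | ERM still fails with |
|---|---|---|
| Boolean | $d\,\mathrm{polylog}(d)$ samples | $\exp(\ln^3d)$ samples |
| Gaussian | $\mathrm{poly}(d)$ samples | $\exp(\Omega(d^4))$ samples |

The threshold also shows that the inverse group size is essentially the only sampling weight that works.

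**Corollary 5.3 (Weights must be nearly exact).** *Take XOR under the hypotheses of Theorem 4.3. Upsample the true minority groups by a factor $\kappa e^{\Lambda}$, with $|\ln\kappa|=O(1)$. If $|\ln\kappa|\le(4-\varepsilon)/\ln d$, training succeeds as in Theorem 4.3(b). If $|\ln\kappa|\ge(4+\varepsilon)/\ln d$, every run within the budget for the resampled distribution is trapped on $s$ or on $-s$.*

The proofs are in Sec. B.5.

## 6 CONCLUSION

With small initialization, an early preference for a spurious feature can decide the outcome of training. A weak linear correlation blocks every nonlinear core feature, and rebalancing groups inferred early removes the obstruction.

The results are asymptotic, and we report no experiments. The proofs use two layers without biases, equal initial scales in the two layers, a binary spurious coordinate, and square-summable gradient noise. They do not cover SGD with both step and batch size fixed beyond the horizon in Assumption 3.1, so they do not contradict simulations in which XOR eventually emerges. The positive results concern a suitably stopped iterate.

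## References

- Boursier, E. and Flammarion, N. (2024). Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791.
- Boursier, E. and Flammarion, N. (2025). Simplicity bias and optimization threshold in two-layer ReLU networks. *ICML*.
- Glasgow, M. (2024). SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: A case study in the XOR problem. *ICLR*. arXiv:2309.15111.
- Kirichenko, P., Izmailov, P. and Wilson, A. G. (2023). Last layer re-training is sufficient for robustness to spurious correlations. *ICLR*.
- Kushner, H. and Yin, G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.
- LaBonte, T. and Muthukumar, V. (2026). SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.
- Liu, E. Z. et al. (2021). Just train twice: Improving group robustness without training group information. *ICML*.
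- Lyu, K., Li, Z., Wang, R. and Arora, S. (2021). Gradient descent on two-layer nets: Margin maximization and simplicity bias. *NeurIPS*.
- Maennel, H., Bousquet, O. and Gelly, S. (2018). Gradient descent quantizes ReLU network features. arXiv:1803.08367.
- Morwani, D., Batra, J., Jain, P. and Netrapalli, P. (2023). Simplicity bias in 1-hidden layer neural networks. *NeurIPS*.
- Qiu, G., Kuang, D. and Goel, S. (2024). Complexity matters: Dynamics of feature learning in the presence of spurious correlations. arXiv:2403.03375.
- Shah, H. et al. (2020). The pitfalls of simplicity bias in neural networks. *NeurIPS*.
- Sohoni, N. et al. (2020). No subclass left behind: Fine-grained robustness in coarse-grained classification problems. *NeurIPS*.
- Szarek, S. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica* 58.
- Yang, Y., Gan, E., Dziugaite, G. K. and Mirzasoleiman, B. (2024). Identifying spurious biases early in training through the lens of simplicity bias. *AISTATS*.

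---

## A NOTATION AND BASIC ESTIMATES

Constants $c,C>0$ depend only on fixed quantities. Error terms are uniform over neurons and steps. If a claim holds w.h.p. with error $o(1)$ for every fixed value of a parameter, it also holds when the parameter approaches its limit slowly enough. We call this *diagonalizing*.

**Updates.** Write $u_j=(a_j,w_j)$ and define the linear map $J(h)(a,w)=(h\cdot w,\,ah)$. Then
$$u_j(t+1)=\big(I+\eta_tJ(\hat G_j)\big)u_j(t),\qquad \|J(h)\|_F=\sqrt2\,\|h\|.$$
Subscripts $s$ and $z$ denote blocks of a vector, and $e_s$ is the unit vector of the spurious coordinate. Let $I_\pm=\{j:\epsilon_j=\pm1\}$.

**Data.** Write $\mathbb E_0$ for expectation under $\mathcal D_0$. The density of $\mathcal D_\gamma$ relative to $\mathcal D_0$ is $1+\gamma s\chi\le2$, and $\mathbb E[z\mid y,s]=0$. We use Bessel's inequality in the form $\|\mathbb E[\psi x]\|\le C\|\psi\|_{L^2}$, and the tail bound
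$$\mathbb P(|v\cdot z|\ge r)\le2e^{-r^2/(2\|v\|^2)}.\tag{1}$$

**Initialization and batches.** W.h.p. the following hold:

- every coordinate of every $w_j(0)$ is $O(\theta\sqrt{L/d})$;
- $|I_\pm|=(\frac12+o(1))m$;
- $\|\frac1m\sum_{j\in I_\pm}v_j(0)\|=o(\theta)$.

Let $G_j$ be the mean of $\hat G_j$ given the past. The summands of $\hat G_j$ are sub-Gaussian vectors with parameter $O(1)$. A net argument and a union bound give, w.h.p.,
$$\|\hat G_j-G_j\|\le C\sqrt{d/n_t}\qquad\text{for all }j\text{ and all }t\le e^{d/2}.\tag{2}$$
By the lower bound on $\eta_t$, this range includes every polynomial time $\tau_t$. We work on these events, except that the martingale estimates in Sec. B.2 do not condition on future batches.

**Small outputs.** Define $\Gamma(w)=\mathbb E[y\mathbf 1(w\cdot x>0)x]-\frac\gamma2e_s$. The symmetry $x\mapsto-x$ of the inputs under $\mathcal D_0$ gives
$$\Gamma(w)=\mathbb E_0[\chi\mathbf 1(w\cdot x>0)x]-\tfrac\gamma2\mathbb E_0[sx\,\mathbf 1(w\cdot x=0)].\tag{3}$$
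Since $\|f\|_{L^2}\le C\max_i\|u_i\|^2$, (2) implies
$$\big\|\hat G_j-\tfrac\gamma4e_s-\tfrac12\Gamma(w_j)\big\|\le\theta\qquad\text{when }\max_i\|u_i\|^2=o(\theta).\tag{4}$$

**Reference trajectory.** Put $E_t^\pm=\prod_{i<t}(1\pm\eta_i\gamma/4)$ and
$$a_t^*=\tfrac\theta2(E_t^++E_t^-),\qquad p_t^*=\tfrac\theta2(E_t^+-E_t^-).$$
Then $u_j^*(t)=(\epsilon_ja_t^*,\epsilon_jp_t^*,v_j(0))$ solves the update with $\hat G_j$ replaced by $\frac\gamma4e_s$. Let
$$\Delta_t=\sqrt{L/d}+\theta^{-1}\max_{j,\ i\le t}\|u_j(i)-u_j^*(i)\|.$$
The reference propagator from step $i+1$ to step $t$ has norm $E_t^+/E_{i+1}^+$. Also $\|u_j(i)\|\le C\theta E_i^+$ while $\Delta_i\le1$. So, as long as $\Delta_{t-1}\le1$ and (4) applies,
$$\Delta_t\le CE_t^+\Big(\sqrt{L/d}+\sum_{i<t}\eta_i\big(\theta+\max_j\|\Gamma(w_j(i))\|\big)\Big).\tag{5}$$
For $K\ge1$, let $T_K$ be the first step with $E_t^+\ge2K$. Then $\tau_{T_K}\le C\ln(2K)/\gamma$.

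## B PROOFS OF THE THEOREMS

### B.1 Random Neurons Do Not See the Core Feature

**Lemma B.1.** *W.h.p., for all $j$, all $p\in\mathbb R$, all $\delta\in(0,1]$ and all $v$ with $\|v-v_j(0)\|\le\delta\theta$,*
$$\|\Gamma(p,v)\|\le C\delta\ln(e/\delta)+o(1).$$

*Proof.* Each $v_j(0)$ is a positive multiple of a vector $\nu_j\sim N(0,I/d)$. Fix a frequency $\omega\in\mathbb R$ and set
$$\Psi(\nu)=\big\|\mathbb E[\chi(z)e^{i\omega\nu\cdot z}(1,z)]\big\|,\qquad\tilde\chi(z)=\chi(z)e^{-\omega^2\|z\|^2/(2d)}.$$
For an independent copy $z'$ of $z$,
$$\mathbb E_\nu\Psi^2=\mathbb E\big[\tilde\chi(z)\tilde\chi(z')(1+z\cdot z')e^{\omega^2z\cdot z'/d}\big].$$
Expand the last exponential to first order. We have $|\tilde\chi(z)\tilde\chi(z')|e^{\omega^2|z\cdot z'|/d}\le1$ and $\mathbb E|z\cdot z'|^3=O(d^{3/2})$. Hence
$$\mathbb E_\nu\Psi^2=(\mathbb E\tilde\chi)^2+\big(1+\tfrac{\omega^2}d\big)\|\mathbb E\tilde\chi z\|^2+\tfrac{\omega^2}d\|\mathbb E\tilde\chi zz^\top\|_F^2+O(d^{-1/2}).$$
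Since $\|\tilde\chi-e^{-\omega^2/2}\chi\|_{L^2}\to0$, the first two terms are $o(1)$. Bessel's inequality for the entries of $zz^\top-I$ gives $\|\mathbb E\tilde\chi zz^\top\|_F\le\sqrt2+\sqrt d\,|\mathbb E\tilde\chi|$, so the third term is $o(1)$ too. By Bessel's inequality again, $\Psi$ is $|\omega|$-Lipschitz. Gaussian concentration now gives $\max_j\Psi(\nu_j)=o(1)$ w.h.p.

For each $\varepsilon>0$, finitely many trigonometric polynomials suffice to approximate every function $\mathbf 1(\cdot>b)$ within $\varepsilon$ in $L^2(N(0,1))$. By the Berry–Esseen theorem, $\nu_j\cdot z$ tends to $N(0,1)$ in Kolmogorov distance, uniformly in $j$. The approximation therefore holds under its law with error $\varepsilon+o(1)$. Bessel's inequality and diagonalization give
$$\max_j\sup_b\big\|\mathbb E[\chi\mathbf 1(\nu_j\cdot z>b)(1,z)]\big\|=o(1).$$
Ties have probability $o(1)$, so (3) proves the claim at $v=v_j(0)$.

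Now let $\mathcal A$ be the event that $(p,v)$ and $(p,v_j(0))$ have different activations, and let $r=\delta\theta\sqrt{2\ln(e/\delta)}$. On $\mathcal A$, either $|ps+v_j(0)\cdot z|\le r$ or $|(v-v_j(0))\cdot z|\ge r$. Berry–Esseen and (1) give
$$\mathbb P(\mathcal A)\le C\delta\sqrt{\ln(e/\delta)}+o(1).$$
As $x$ is sub-Gaussian, the change in $\Gamma$ is at most $C\,\mathbb P(\mathcal A)\sqrt{\ln(e/\mathbb P(\mathcal A))}$. ∎

### B.2 Early Alignment Persists

**Proposition B.2.** *Under Assumption 3.1, let $\gamma$ and $K$ depend on $d$, with*
$$K^2/\ln(e/\gamma)\to\infty,\qquad K^2\theta^2=o(\gamma),\qquad\sup_td/n_t=o(\gamma\theta^2).$$
*If $\Delta_{T_K}=o(1)$ w.h.p., then every run within budget is trapped.*

*Proof.* We write the estimates for $I_+$. Those for $I_-$ follow by changing the signs of $s,y,a,p$. If the run stops early, the remaining phases are vacuous.

Let $\beta=(b,\zeta)=\frac1m\sum_{j\in I_+}a_jw_j$ and define
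$$\mathcal L(\beta)=\mathbb E\big[\mathbf 1(s=1)\ln(1+e^{-y\beta\cdot x})\big],\qquad g=-\nabla\mathcal L .$$
Since $\mathbb E[z\mid y,s]=0$,
$$g(be_s)=\lambda(b)e_s,\qquad\lambda(b)=\tfrac14\big(\gamma-\tanh\tfrac b2\big).\tag{6}$$
Thus the convex, $O(1)$-smooth function $\mathcal L$ is minimized at $\Lambda e_s$, and $\Lambda\asymp\gamma$.

It is also $c$-strongly convex on each ball of constant radius. Indeed, the data density is at least $1-\gamma$. For unit $h$, the variable $h\cdot(1,z)$ has second moment 1 and bounded fourth moment. At least half of its second moment therefore comes from $\{|\beta\cdot x|\le C\}$, where the logistic curvature is bounded below.

**Step 1: Growth.** Define
$$\alpha_{T_K}=\tfrac\theta2E^+_{T_K},\qquad\alpha_{t+1}=\alpha_t\big(1+\eta_t\lambda(\alpha_t^2/2)\big).$$
This sequence starts near $K\theta=o(\sqrt\gamma)$ and increases toward $\sqrt{2\Lambda}$. Fix $\delta>0$, and let $T'$ be the first step with $\alpha_t^2\ge2(1-\delta)\Lambda$. Let
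$$\mathcal E_t=\max_j\left(\Big|\frac{\epsilon_j(a_j+p_j)}{2\alpha_t}-1\Big|+\frac{|a_j-p_j|}\theta+\frac{\|v_j-v_j(0)\|}\theta\right).$$
Since $E^-_{T_K}\le1/(2K)$, we have $\mathcal E_{T_K}=o(1)$.

While $\mathcal E_t\le1/4$, the initialization estimates give
$$|b-\alpha_t^2/2|\le C\alpha_t^2(\mathcal E_t+o(1)),\qquad\|\zeta\|\le C\alpha_t\theta(\mathcal E_t+o(1)).$$
By (1), both $\mathbf 1(w_j\cdot x>0)-\mathbf 1(s=\epsilon_j)$ and $\mathbf 1(s=1)(f-\beta\cdot x)$ have $L^2$ norm at most $Ce^{-c\alpha_t^2/\theta^2}$. Hence, for $j\in I_+$,
$$\|\hat G_j-g(\beta)\|\le C\iota_t,\qquad\iota_t:=e^{-c\alpha_t^2/\theta^2}+\sqrt{d/n_t}.$$
Combining these bounds with (6) yields
$$|\hat G_{j,s}-\lambda(\alpha_t^2/2)|\le C\alpha_t^2(\mathcal E_t+o(1))+C\iota_t,\qquad\|\hat G_{j,z}\|\le C\alpha_t\theta(\mathcal E_t+o(1))+C\iota_t.$$
The updates are
$$a\pm p\leftarrow(a\pm p)(1\pm\eta_t\hat G_s)+\eta_t\,v\cdot\hat G_z,\qquad v\leftarrow v+\eta_ta\hat G_z .$$
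Since $\lambda(\alpha_t^2/2)\ge0$, they imply
$$\mathcal E_{t+1}\le\mathcal E_t+C\eta_t\alpha_t^2(\mathcal E_t+o(1))+C\eta_t\alpha_t\iota_t/\theta .$$

Before $T'$ we have $\alpha_{t+1}-\alpha_t\ge c_\delta\gamma\eta_t\alpha_t$. Comparing sums with integrals gives $\sum\eta_t\alpha_t^2=O_\delta(1)$ and
$$\sum\frac{\eta_t\alpha_t\iota_t}\theta\le\frac{C_\delta}\gamma\int_K^\infty e^{-cr^2}dr+\frac{C_\delta}{\theta\sqrt\gamma}\sup_t\sqrt{d/n_t}=o(1).$$
Grönwall's inequality gives $\mathcal E_t=o(1)$ up to $T'$. Diagonalizing with $\delta\to0$, we obtain, for $j\in I_+$ at step $T'$,
$$u_j=p_j\,(1,e_s)+(0,0,v_j(0))+o(\theta),\qquad p_j=(1+o(1))\sqrt{2\Lambda},\qquad\|\beta-\Lambda e_s\|=o(\gamma).\tag{7}$$

**Step 2: Stability with frozen activations.** Condition on the state at $T'$. From then on, consider the process in which neuron $j$ is declared active exactly when $s=\epsilon_j$. Step 4 shows that it agrees with the true process.

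All neurons in $I_+$ now share one batch gradient $\hat g_t$, with conditional mean $g_t=g(\beta_t)$. Hence $u_j(t)=P_tu_j(T')$, where $P_{T'}=I$ and $P_{t+1}=(I+\eta_tJ(\hat g_t))P_t$. Put
$$e_t=\beta_t-\Lambda e_s,\qquad M_t=\frac1m\sum_{j\in I_+}(a_j^2I+w_jw_j^\top),\qquad V_t=\frac1{|I_+|}\sum_{j\in I_+}\|v_j\|^2 .$$
Stop the process when $\|P_t-I\|>1/10$ or $V_t>2\theta^2$. All sums below run until this stopping time. Before it, $c\gamma I\preceq M_t\preceq C\gamma I$, $\|\beta_t\|\le C\gamma$ and $\|g_t\|\asymp\|e_t\|$.

Direct expansion gives
$$e_{t+1}-e_t=\eta_tM_t\hat g_t+\eta_t^2(\hat g_t\cdot\beta_t)\hat g_t,\qquad M_{t+1}-M_t=\eta_tM'_t[\hat g_t]+O(\gamma\eta_t^2\|\hat g_t\|^2),\tag{8}$$
where $M_t'[h]=2(\beta_t\cdot h)I+h\beta_t^\top+\beta_th^\top$. Also $\mathbb E_t\|\hat g_t-g_t\|^2\le Cd/n_t$ and $\mathbb E_t\|\hat g_t\|^4\le C(\|g_t\|^2+d/n_t)$.

Let $D_t=\mathcal L(\beta_t)-\min\mathcal L$. Smoothness and (8) give
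$$\mathbb E_tD_{t+1}\le D_t-c\gamma\eta_t\|g_t\|^2+C\gamma^2\eta_t^2d/n_t .\tag{9}$$
Here $D_{T'}=o(\gamma^2)$. Sum (9), and apply Markov's inequality and the maximal inequality for nonnegative supermartingales. W.h.p.,
$$\sup_t\|e_t\|=o(\gamma),\qquad\sum\eta_t\|e_t\|^2=o(\gamma),\qquad\sum\eta_t^2\|\hat g_t\|^2=o(1).\tag{10}$$

The path length $\sum\eta_t\|\hat g_t\|$ may still be infinite. To control $P_t$ we cancel its first-order motion with a corrector, as in the perturbed test function method (Kushner and Yin, 2003). Let
$$h_t=M_t^{-1}e_t,\qquad Y_t=(I-J(h_t))P_t .$$
By (10), every step has size $o(1)$. Equation (8) then gives
$$h_{t+1}-h_t=\eta_t\hat g_t-\eta_tM_t^{-1}M_t'[\hat g_t]h_t+O(\eta_t^2\|\hat g_t\|^2),$$
and therefore
$$Y_{t+1}-Y_t=\eta_t\Big(J\big(M_t^{-1}M_t'[\hat g_t]h_t\big)-J(h_t)J(\hat g_t)\Big)P_t+O(\eta_t^2\|\hat g_t\|^2).$$
The main term is a predictable linear function of $\hat g_t$, with Frobenius norm at most $C\eta_t\|h_t\|\|\hat g_t\|$. The sum of the increments has three parts.

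- The drift is at most $C\sum\eta_t\|e_t\|^2/\gamma=o(1)$.
- The martingale has expected squared supremum $O(\mathcal N)=o(1)$, by Doob's inequality and the bound $\|h_t\|\le C$ before stopping.
- The remainders sum to $o(1)$ by (10).

Since $h_t=o(1)$, we conclude that w.h.p.
$$\sup_t\|P_t-I\|=o(1).\tag{11}$$

**Step 3: The weights on $z$ stay put.** For fixed $b$, (6) shows that $\mathcal L(b,\cdot)$ is minimized at $\zeta=0$. Convexity and smoothness give $\zeta\cdot g_z\le-c\|g_z\|^2$. Consequently,
$$V_{t+1}-V_t\le\frac{2m}{|I_+|}\eta_t\,\zeta_t\cdot(\hat g_t-g_t)_z+C\eta_t^2\|\hat g_t-g_t\|^2 .$$
Before stopping, $\|\zeta_t\|\le C\theta$. The martingale therefore has variance $O(\theta^2\mathcal N)=o(\theta^4)$, and the last terms have total expectation $o(\theta^2)$. So $\sup_tV_t\le(1+o(1))\theta^2$ w.h.p. This bound and (11) include the stopping step, so the process never stops.

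Apply $P_t=I+o(1)$ to (7). Then $a_j$ and $p_j$ equal $(1+o(1))\sqrt{2\Lambda}$, and
$$v_j(t)=v_j(0)+(1+o(1))\mu_t+o(\theta).$$
Here $\mu_t$ is the $z$-block of $\sqrt{2\Lambda}\,P_t(1,e_s)$, which does not depend on $j$. The average of $v_j(0)$ over $I_+$ is $o(\theta)$, so $V_t=(1+o(1))(\theta^2+\|\mu_t\|^2)$. Hence $\mu_t=o(\theta)$, and $v_j(t)=v_j(0)+o(\theta)$ for all $t$.

**Step 4: The activations are in fact frozen.** The true and frozen processes agree until some example has $|v_j\cdot z|\ge|p_j|$ for some $j$. While the bounds of Step 3 hold, (1) shows that a fresh example does so with conditional probability at most
$$2m\exp\big(-(1-o(1))\Lambda/\theta^2\big).\tag{12}$$
Under (B1), a union bound over the $N$ examples gives $o(1)$. Under (B2) no such example exists, because $|v_j\cdot z|\le(1+o(1))\theta\sqrt d<|p_j|$.

**Step 5: Predictions.** Let $(\bar a,\bar p)=(a_t^*,p_t^*)$ for $t\le T_K$, and $(\bar a,\bar p)=(\alpha_t,\alpha_t)$ afterwards. At all times we have shown that
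$$\epsilon_ja_j=\bar a+o(\bar a),\qquad\epsilon_jp_j=\bar p+o(\bar a),\qquad v_j=v_j(0)+o(\theta).\tag{13}$$
This includes property 1. Up to $o(\bar a^2)$ in $L^2$, the output equals
$$\frac{\bar a}m\sum_j\epsilon_j\big(\epsilon_j\bar ps+v_j(0)\cdot z\big)_+ .$$
The summands are independent, and by symmetry of $v_j(0)$ they have mean $\bar ps/2$. Divided by $\bar a$, they are bounded in $L^2$ and Lipschitz in $(\bar p/\bar a,\theta/\bar a)\in[0,1]^2$. Chebyshev's inequality on a finite grid gives, uniformly in $t$,
$$\|f_t-\tfrac12\bar a\bar p\,s\|_{L^2}=o(\bar a^2).$$

If $\gamma\tau_t\ge\delta$, then $\bar p\ge c_\delta\bar a$. Every group has probability bounded below, so property 2 follows. Finally, $\ln\alpha_t$ grows at rate at least $c\gamma$ until $\alpha_t^2\ge\Lambda$. After that, $1-\alpha_t^2/(2\Lambda)$ decays exponentially at rate at least $c\gamma$. This gives property 3. ∎

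### B.3 Proof of Theorem 4.1 and Corollary 4.2

**SGD.** Fix $K$. Up to $T_K$, both $\tau_t$ and $E_t^+$ are bounded. Lemma B.1 and (5) give
$$\Delta_t\le\varepsilon_d+C_K\sum_{i<t}\eta_i\Delta_i\ln(e/\Delta_i),\qquad\varepsilon_d\to0 .$$
The function $\delta\ln(e/\delta)$ increases on $(0,1]$. So $\Delta_t$ is at most the solution of the corresponding differential equation, namely $e(\varepsilon_d/e)^{\exp(-C_K\tau_t)}=o(1)$. Diagonalize with $K\to\infty$ and apply Proposition B.2.

**Gradient descent on a fixed sample.** On the hypercube, half-space indicators have Rademacher complexity $O(\sqrt{d/n})$. So do networks with $\frac1m\sum_j|a_j|\|w_j\|\le C$. By contraction, the same bound holds for each coordinate of the gradient integrand, which is a product of bounded functions of these two classes. Hence, w.h.p. and uniformly over these networks,
$$\|\hat G_j-G_j\|=O(d/\sqrt n)=O(\theta^3).$$
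This replaces (2), and the proof up to (7) is unchanged.

After $T'$, replace $\mathcal L$ by its empirical version. On balls of constant radius, the same argument bounds the gradient error by $O(\theta^3)$ and the Hessian error by $O(d^{3/2}/\sqrt n)=o(1)$. The empirical loss is therefore strongly convex there. It is globally smooth, since its Hessian is largest at $\beta=0$. Its minimizer is $\Lambda e_s+O(\theta^3)$, and for bounded $b$ its minimizer in $\zeta$ is $O(\theta^3)$.

Inequality (9) now has no noise term. It gives $D_{t+1}\le(1-c\eta)D_t$, so $\sum\eta\|\hat g_t\|=o(1)$ and (11) holds. In Step 3 we have $\zeta\cdot\hat g_z\le-c\|\hat g_z\|^2+C\theta^3\|\hat g_z\|$, so $V_t$ increases by $o(\theta^2)$ in total. The rest of the proof is unchanged. ∎

**Corollary 4.2.** Consider the inputs with $s=1$. By (12) or (B2), outside a single event of probability $o(1)$, every retrained network equals an affine function $\psi(z)$ on these inputs. The average error on the two groups with $s=1$ is therefore at least
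$$\tfrac12\big(1-\mathbb E[\chi\operatorname{sign}\psi]\big)-o(1).$$
If $\psi=0$ we are done. Otherwise $\chi$ and $\psi/\|\psi\|_{L^2}$ are orthonormal. The sharp Khintchine inequality (Szarek, 1976) states that $\mathbb E|\psi|\ge\|\psi\|_{L^2}/\sqrt2$ for Rademacher sums. It extends to a constant term by symmetry, and to Gaussian coordinates by taking limits. Bessel's inequality applied to $\operatorname{sign}\psi$ then gives $\mathbb E[\chi\operatorname{sign}\psi]\le1/\sqrt2$. Finally, $\frac12(1-1/\sqrt2)>1/7$. ∎

### B.4 Proof of Theorem 4.3

Split a neuron's first-layer weights into the weights $\mathbf c$ on $\bar z$ and the weights $\tilde w$ on $(s,\xi)$. Let $\sigma$ be the norm of its weights on $\xi$. Almost surely $\sigma>0$, so there are no ties. By (3), $\Gamma=\nabla F$ for $F(w)=\mathbb E_0[\chi\,(w\cdot x)_+]$, and $w\cdot\nabla F=F$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. With $Z=(ps+\mathbf c\cdot\bar z)/\sigma$,
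$$\nabla_{\mathbf c}F=\mathbb E_0[\chi\bar z\,\Phi(Z)],\qquad\partial_pF=\mathbb E_0[\chi s\,\Phi(Z)],\qquad\partial_\sigma F=\mathbb E_0[\chi\,\varphi(Z)].$$
Suppose that $\sigma\asymp\theta$ and $\|\mathbf c\|\le r\theta$ with $r\le1$. Taylor expansion in $\mathbf c$ gives
$$\|\nabla_{\mathbf c}F\|\le Cr^{q-1},\qquad\frac{|F|}\theta+\|\nabla_{\tilde w}F\|\le Cr^q,\qquad\nabla_{\mathbf c}F=\frac{\varphi(p/\sigma)}\sigma H\mathbf c+O(r^2).\tag{14}$$

Put $\pi_t=p_t^*/\theta$ and $\rho_t=a_t^*\varphi(\pi_t)/(2\theta)$. Since $p^*_{t+1}-p_t^*=\eta_t\gamma a_t^*/4$, for $\gamma>0$ we have
$$\sum_{i<t}\eta_i\rho_i=\frac2\gamma\sum_{i<t}\varphi(\pi_i)(\pi_{i+1}-\pi_i).\tag{15}$$
This Riemann sum produces the threshold.

#### Part (a)

Take $K=L$, which meets the hypotheses of Proposition B.2. It suffices to show that $\Delta_t\le L^{-3}$ up to $T_L$. We argue by induction on $t$. Let $r_t=\max_j\|\mathbf c_j(t)\|/\theta$, so that $r_0\le r_*:=C\sqrt{L/d}$ and $r_t\le C\Delta_t$.

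*Case $q=2$.* Equations (4) and (14) give
$$r_{t+1}\le\big(1+\eta_t\|H\|\rho_t+C\eta_tL\Delta_t\big)r_t+C\eta_tL\theta .$$
The mesh in (15) is $O(\eta\gamma L)=O(\gamma)$, so that sum is at most $1/\gamma+O(1)$. Also $\tau_{T_L}=O(L\ln L)$. Therefore
$$r_t\le Cr_*e^{\|H\|/\gamma}\le d^{-c}.$$
Now (5) and (14) give $\Delta_t\le d^{-c/2}$, which closes the induction.

*Case $q\ge3$.* While $r_t\le2r_*$, we have $\theta+\|\Gamma\|\le Cr_*^{q-1}$. Since $\sum_{t<T_L}\eta_t|a_j|\le CL\theta/\gamma$, the total increase of $r_t$ is at most $CLr_*^{q-1}/\gamma=o(r_*)$. Then (5) gives $\Delta_t\le CLr_*=o(L^{-3})$. ∎

#### Part (b)

Let $A_j=c_{j1}+\epsilon_jc_{j2}$ and $B_j=c_{j1}-\epsilon_jc_{j2}$ be the signal and opposing components of $\mathbf c_j$. Let $R_j=\tilde w_j\cdot(s,\xi)$. Changing the signs of $s,z_2,y$ exchanges the two types of neuron. We therefore write the estimates for $\epsilon_j=1$ and drop $j$.

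Averaging over $z_1,z_2$ gives
$$F=\tfrac14\mathbb E_0\big[\max(|R|,|A|)-\max(|R|,|B|)\big].\tag{16}$$
Let $\Pi(r)=\mathbb P_0(|R|<r)$. By (4), the updates are
$$\begin{aligned}A&\leftarrow A+\eta_ta\big(\tfrac14\operatorname{sign}(A)\Pi(|A|)+O(\theta)\big),\\ B&\leftarrow B-\eta_ta\big(\tfrac14\operatorname{sign}(B)\Pi(|B|)+O(\theta)\big),\\ \tilde w&\leftarrow\tilde w+\eta_ta\big(\tfrac12\nabla_{\tilde w}F+\tfrac\gamma4e_s+O(\theta)\big),\\ a&\leftarrow a+\eta_t\big(\tfrac12F+\tfrac\gamma4p+O(\theta\|w\|)\big).\end{aligned}\tag{17}$$
The bounds below keep every $\|u_j\|$ under $\theta L^{O(1)}$, so (4) remains valid by induction.

**Step 1: The core component escapes.** Let $S_t=\prod_{i<t}(1+\eta_i\rho_i)$, and let $t_0$ be the first step with $S_t\ge\sqrt d$. A left Riemann sum of a decreasing function dominates its integral. So for $t\le t_0$, (15) gives
$$\Phi(\pi_t)-\tfrac12\le(1+o(1))\frac{\gamma L}4\le\tfrac12-\tfrac\varepsilon5 .$$
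If $\gamma=0$, then simply $\pi_t=0$. Since $\theta\le a_t^*\le p_t^*+\theta$, up to $t_0$ we have $a_t^*\asymp\theta$, $p_t^*=O(\theta)$ and $\rho_t\asymp1$. In particular, $\tau_{t_0}=O(L)$.

Let $X_j=1+\sqrt d\,\|\mathbf c_j(0)\|/\theta$. W.h.p., $\max_jX_j=O(\sqrt L)$, and each fixed empirical moment of the $X_j$ is $O(1)$. Fix a small constant $\delta$. Put $r_t=X_jS_t/\sqrt d$, and let $t_j\le t_0$ be the first step with $r_t\ge\delta$. Then
$$\tau_{t_0}-\tau_{t_j}\le C\ln(X_j/\delta).\tag{18}$$

We claim that $\|\mathbf c(t)\|\le2\theta r_t$ up to $t_j$. Assume this at earlier steps. Geometric growth gives $\sum_{i<t}\eta_ir_i^\ell\le Cr_t^\ell$ for $\ell=1,2$. The reference propagator is bounded, so (14) and (17) keep $(a,\tilde w)$ within $C\theta(r_t^2+d^{-1/3})$ of its reference value. Hence
$$\mathbf c(t+1)=(I+\eta_t\rho_tH)\mathbf c(t)+O\big(\eta_t\theta(r_t^2+r_td^{-1/3}+\theta)\big).$$
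The matrix $(I+\eta_t\rho_tH)/(1+\eta_t\rho_t)$ has norm one and fixes $(1,1)$. After division by $S_{t+1}$, the errors sum to $O(\delta\theta X_j/\sqrt d)$. For small $\delta$ this proves the claim. It also shows that, at $t_j$,
$$a,\sigma\ge\theta/2,\qquad\|u\|\le C\theta,\qquad A=S_{t_j}\big(A(0)+O(\delta\theta X_j/\sqrt d)\big).$$

Call a neuron *good* if $1\le\sqrt d|A(0)|/\theta\le2$ and $\sqrt d|B(0)|/\theta\le1$. A good neuron has $X_j\le3$ and $|A(t_j)|\ge\delta\theta/4$, with the sign of $A$ unchanged. W.h.p., each of the four values of $(\epsilon_j,\operatorname{sign}A_j(0))$ is taken by at least $cm$ good neurons.

**Step 2: Upper bounds for all neurons.** Fix a large $U$, and let $t^*$ be the first step with $\tau_t\ge\tau_{t_0}+U$. From here on, $c$ and $C$ may depend on $\delta$ but not on $U$. By (18), the time from $t_j$ to $t^*$ is $O(\ln L)$.

Let $\hat a_t=\max_{i\le t}a(i)$, and argue while $a>0$. By (17), $|B(t+1)|\le\max(|B(t)|,\eta_ta/4)+C\eta_ta\theta$. Since $\eta\le1/L$, this gives $|B|\le C\hat a_t/L$.

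By (16), $\tilde w\cdot\nabla_{\tilde w}F\le|B|/4$. As $\gamma,\eta=O(1/L)$, each step increases $\|\tilde w\|^2$ by at most $C\eta_t(\hat a_t^2+\|\tilde w\|^2)/L$. So on $[t_j,t^*]$,
$$|B|\le C\hat a_t/L,\qquad\|\tilde w\|\le C_1\theta+L^{-1/3}\hat a_t .\tag{19}$$

Also $F\ge-|B|/4$, so each step lowers $a$ by at most $C\eta_t\hat a_t/L$. The total decrease after $t_j$ is $o(\hat a_t)$. Thus $a\ge\theta/3$ and $\hat a_t\le Ca$ on this interval, which closes the induction on $a>0$.

Let $\omega_0=1/(4\sqrt2)$. Since $F\le|A|/4$, each step multiplies $a+|A|/\sqrt2$ by at most $1+(\omega_0+o(1))\eta_t$. With (18), this gives
$$|a_j(t^*)|\le C\theta X_j^Ce^{1.1\omega_0U}.\tag{20}$$

**Step 3: Lower bounds for good neurons.** For a good neuron, the time from $t_j$ to $t^*$ is bounded. On this interval $B=o(\theta)$ and $\|\tilde w\|\le(C_1+1)\theta$. Each step has size $o(\theta)$, and the $\gamma$ terms and error terms in (17) total $o(\theta)$. In particular, $A$ keeps its sign, say $A>0$. It is nondecreasing up to a total of $o(\theta)$, so $A\ge\delta\theta/5$.

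We claim that $\Pi(A)\ge c$ throughout. By (16), $F$ as a function of $p$ is a Gaussian smoothing of an even unimodal function. Hence $p\,\partial_pF\le0$, and $|p|$ is nonincreasing up to a total of $o(\theta)$. Once $|p|<3A/4$, we therefore have $|p|\le A$ for the rest of the interval. Then $\Pi(A)\ge\Phi(A/\sigma)-\frac12\ge c$.

Before that time $|p|\ge3A/4$, and we use
$$4\partial_\sigma F=\varphi\big(\tfrac{p-A}\sigma\big)+\varphi\big(\tfrac{p+A}\sigma\big)-\varphi\big(\tfrac{p-B}\sigma\big)-\varphi\big(\tfrac{p+B}\sigma\big).$$
Suppose that $\delta\theta/20\le\sigma\le\delta\theta/10$. The first two terms then sum to at least $e^{A^2/(4\sigma^2)}\varphi(p/\sigma)\ge e\,\varphi(p/\sigma)$. The two subtracted terms sum to $(2+o(1))\varphi(p/\sigma)$. So $\partial_\sigma F\ge0$ in this band, and $\sigma$ cannot fall below $\delta\theta/20$. Since $|p|,\sigma\le C\theta$ and $A,\sigma\ge c\theta$, we again get $\Pi(A)\ge c$.

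By the claim, $A$ grows at rate at least $c\theta$. It exceeds $100(C_1+1)\theta$ within a time independent of $U$. From then on, $\Pi(A)\ge0.99$ and
$$F\ge(A-|B|-\|\tilde w\|)/4\ge0.98A/4 .$$
Each further step multiplies $\min(a,A/\sqrt2)$ by at least $1+0.9\omega_0\eta_t$. Hence every good neuron satisfies
$$|a_j(t^*)A_j(t^*)|\ge c\theta^2e^{1.7\omega_0U}.\tag{21}$$

**Step 4: Classification.** The preactivation of neuron $j$ is $z_1A_j+R_j$ if $\epsilon_j=y$, and $z_1B_j+R_j$ otherwise. Therefore
$$yf(x)\ge\frac1m\sum_{\substack{j\text{ good}\\ \epsilon_j=y,\ z_1A_j>0}}|a_jA_j|-\frac1m\sum_j|a_j|\big(|B_j|+|R_j|\big).$$
By (21), the first sum is at least $c\theta^2e^{1.7\omega_0U}$. By (19) and (20), the second has expectation at most $C\theta^2e^{1.1\omega_0U}+o(\theta^2)$ on every group. Markov's inequality gives
$$\mathrm{Err}_{wg}(f_{t^*})\le Ce^{-0.6\omega_0U}+o(1).$$
Diagonalizing with $U\to\infty$ and $U\le L$ completes the proof. ∎

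### B.5 Proof of Theorem 5.1 and Its Corollaries

**Theorem 5.1.** Stage 1 satisfies (B1), since $\Lambda/\theta^2\ge cL^4$. Thus (13) holds at $T_{init}$, and the choice of $T_{init}$ gives $\bar a\sim\bar p\ge L\theta$. Put $\bar b=\bar a\bar p/2$. Then
$$\frac1m\sum_ja_j(p_js)_+=\bar b\,(s+o(1)).$$
The output $f(x)$ differs from this by at most $\frac1m\sum_j|a_j||v_j\cdot z|$, which has sub-Gaussian norm $O(\bar a\theta)=O(\bar b/L)$. Taking the threshold $\bar bL^{-1/4}$, we get $f(x)=\bar b(s+o(1))$ except with probability $2e^{-cL^{3/2}}=d^{-\omega(1)}$.

W.h.p., all clustering examples satisfy this, and each group contains a constant fraction of them. In each class the optimal 2-means cost is then $o(\bar b^2)$ per example, which forces the centers to be $\pm\bar b(1+o(1))$. The cluster of a new example therefore equals its group except with probability $d^{-\omega(1)}$.

Each group has probability at least $(1-\gamma)/4$, so rejection sampling costs $O(1)$ draws. The law of $x$ within a group does not depend on $\gamma$, and the uniform mixture of the four groups is $\mathcal D_0$. ∎

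**Corollary 5.2.** For Boolean inputs we use the main theorem of Glasgow (2024). It concerns XOR on the uniform hypercube, with our network and twice our loss. It gives a constant $C_0>0$ with the following property. Put $\vartheta=\log^{-C_0}d$. Take width $m\in[1/\vartheta,d^{C_0}]$, initialization scale $\vartheta/\sqrt m$, constant step $\eta'\in[d^{-C_0},\vartheta]$, and batch size at least $d/\vartheta$. Then for some $t\le C_0\log(d)/\eta'$, the population loss is $o(1)$ with probability $1-d^{-\omega(1)}$.

Apply it in the ambient dimension $d+1$, with $m=\lceil L^4/\vartheta\rceil$ and $\theta=\vartheta/\sqrt m\le L^{-2}$. Use our step $\eta=\vartheta$ for $T_1=\lceil CL/\eta\rceil$ steps, and $\eta_t=\eta(T_1/t)^{2/3}$ afterwards. Use batch size $\lceil dLT_1/\theta^2\rceil$. Assumption 3.1 then holds with $T=\infty$.

By Theorem 5.1, the first $T_1$ steps of Stage 2 can be coupled w.h.p. with training on $\mathcal D_0$. Both stages together use $d\,\mathrm{polylog}(d)$ samples. Each group has mass $1/4$ under $\mathcal D_0$, so loss $o(1)$ implies worst-group error $o(1)$. For ERM, $N=e^{L^3}$ satisfies (B1), and Theorem 4.1 applies.

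For Gaussian noise, take $\theta=d^{-2}$, $m=d$ and $\eta=1/L$, with the same form of schedule and batch size $d^7$. Theorem 5.1 and Theorem 4.3(b) at $\gamma=0$ give the guarantee for SPARE. Theorem 4.1 gives the failure of ERM up to $N=\exp(\Lambda d^4/2)$. ∎

**Corollary 5.3.** Upsampling changes the odds of majority to minority from $e^\Lambda$ to $1/\kappa$. The resulting law is $\mathcal D_{\gamma'}$ with $\gamma'=-\tanh(\frac12\ln\kappa)$. Apply Theorem 4.3 with correlation $|\gamma'|$, replacing $s$ by $-s$ if $\gamma'<0$. ∎
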